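# LOCAL TIME FLUCTUATIONS FOR NONLINEAR FILTERING AND PARTICLE SYSTEMS WITH SORTED SELECTION

Claude

*Autonomous unpublished manuscript*

Del Moral and Guionnet proved a central limit theorem on path space for genetic-type particle systems. We show that it breaks down when the multinomially selected parents are listed in increasing order, as they are in the usual linear-time implementation. We take a fixed horizon, fitness functions bounded away from zero and infinity, and arbitrary mutations. For bounded test functions, the fluctuation field converges to a Gaussian field plus an independent combination of local times of Brownian bridges. The limit is Gaussian only if the signal is an independent sequence. The convergence extends to all square integrable test functions if and only if the mutation kernels are Hilbert–Schmidt.

*AMS subject classifications.* 60F05, 60G35, 60J55, 65C05.

## 1. Introduction.

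**1.1. Background and motivations.** A particle filter approximates the conditional laws of a signal by $N$ particles that are alternately selected and mutated. Del Moral and Guionnet [6] studied the empirical measure of the $N$ trajectories $(\xi_0^i,\dots,\xi_T^i)$. Adapting the method of Shiga and Tanaka [17], they showed that the law of the system is contiguous to a product measure. They deduced Gaussian fluctuations for every square integrable test function. Their proof needs an exponential moment condition on the mutations, and they asked what happens when the selected particles are recorded too.

Later central limit theorems for time marginals and ancestral lines dispense with that condition [3, 5, 7]. Those statistics do not depend on how a generation is labelled. The measure studied in [6] does, because it joins the particles that carry the same label at different times.

Multinomial selection is usually performed in $O(N)$ operations by means of uniform order statistics [2, 4], and this returns the parents in increasing order. The order of the particles is known to matter for stratified and systematic selection [9, 10]. For multinomial selection, sorting changes neither the law of the populations nor that of the filter estimates.

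We show that the path space theorem nevertheless fails for this implementation, and we find the theorem that replaces it. The closest earlier result we know is that of Dwass [8]: the number of meetings of an empirical distribution function with the true one, divided by $\sqrt N$, is asymptotically Rayleigh. This corresponds to counting coincidences after one selection with equal weights.

**1.2. Description of the model and of the results.** Fix $T\ge1$, Polish spaces $E_0,\dots,E_T$, a law $\eta_0$ on $E_0$ and Markov kernels $K_n$ from $E_{n-1}$ to $E_n$. These define the signal. A fixed observation record gives measurable fitness functions $g_n$ on $E_{n-1}$. We assume throughout:

**(G)** $\alpha^{-1}\le g_n\le\alpha$ for some $\alpha<\infty$ and all $n$.

The filtering equation reads

$$\eta_n=\eta_{n-1}Q_n,\qquad Q_nf=G_n\,K_nf,\qquad G_n=g_n/\eta_{n-1}(g_n).$$

The *sorted system* starts from $N$ independent particles with law $\eta_0$. Its transition has two steps.

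1. *Selection.* Draw $N$ indices independently, with probabilities proportional to $g_n(\xi_{n-1}^j)$. List them as $\pi_n(1)\le\dots\le\pi_n(N)$, and put $\widehat\xi_{n-1}^i=\xi_{n-1}^{\pi_n(i)}$.
2. *Mutation.* Draw the $\xi_n^i$ independently from $K_n(\widehat\xi_{n-1}^i,\cdot)$.

Without the sorting this is the system of [6]. Write $P^N$ for the law of the sorted system, $\eta=\eta_0\otimes\dots\otimes\eta_T$, and

$$W^N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\xi_0^i,\dots,\xi_T^i)-\eta(\varphi)\big).$$

Sorting leaves a child at distance of order $\sqrt N$ from its parent. Hence about $\sqrt N$ trajectories contain two members of the same family, which is just enough to affect $W^N$. Their number is governed by a local time and remains random in the limit. For bounded $\varphi$ we prove that

$$W^N(\varphi)\ \Longrightarrow\ \text{a Gaussian variable}+\sum_{m<n}\kappa_{m,n}(\varphi_{m,n})\,\ell_{m,n}.$$

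Here the $\ell_{m,n}$ are collision local times of Brownian bridges, and the coefficients are explicit.

Section 2 describes the system as a forest. Section 3 states and proves the results, and Section 4 works out examples.

## 2. Particle systems and branching forests.

**2.1. The genealogical forest.** Let $\tau^j$ be the ordered tree of descendants of $\xi_0^j$, with vertices marked by their positions. The vector $\xi_n$ is the concatenation of the $n$th generations of $\tau^1,\dots,\tau^N$. We call it *row* $n$, its entries *letters*, and $(\xi_0^i,\dots,\xi_T^i)$ *column* $i$.

Given normalized weights $w_j$, offspring numbers $k_j$ have probability $N!\prod_j w_j^{k_j}/k_j!$, which does not depend on the order of the parents. Therefore the trees are exchangeable, and $P^N$ is invariant under the reflection $i\mapsto N+1-i$.

We recall the classical theorem for marginals ([5], Chapter 9). Put $Q_{p,n}=Q_{p+1}\cdots Q_n$. Let $U$ be the centered Gaussian field, indexed by bounded functions with $\eta_m(f)=\eta_n(h)=0$, such that

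$$\mathbb E\,U_m(f)U_n(h)=\sum_{p=0}^{m}\eta_p(Q_{p,m}f\;Q_{p,n}h),\qquad m\le n.\tag{1}$$

If the generations have deterministic sizes $N_n\sim\gamma N$ with $\gamma>0$, then jointly

$$N^{-1/2}\sum_{i\le N_n}h(\xi_n^i)\Longrightarrow\sqrt\gamma\,U_n(h).\tag{2}$$

Unequal sizes make no difference to the proof. Given the past, the sum is one of i.i.d. terms with mean $\sum_jQ_nh(\xi^j_{n-1})/\sum_jG_n(\xi^j_{n-1})$, and one applies Lindeberg's theorem inductively.

**2.2. The Poisson forest.** Let $\tau$ be the following ordered tree with generations $0,\dots,T$. Its root has law $\eta_0$. A vertex at $x$ in generation $n-1$ has a Poisson$(G_n(x))$ number of children, placed independently according to $K_n(x,\cdot)$.

Let $\tau_n$ be the counting measure of generation $n$, let $Z_n=\tau_n(1)$, and let $|\tau|=\sum_nZ_n$. By (G), $|\tau|$ has all exponential moments. Conditioning on successive generations shows that $\mathbb E\tau_n=\eta_n$, and that $\mathbb E\,\tau_m(f)\tau_n(h)$ equals (1) for centered $f,h$.

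Let $\Pi$ be the law of an infinite i.i.d. sequence $\tau^1,\tau^2,\dots$ of such trees. Denote its rows by $(\zeta_n^i)_{i\ge1}$ and its columns by $\zeta^i$. Write $\mathbb E_j$ for expectation given the first $j$ trees, and put

$$L_n(j)=\sum_{k\le j}Z_n(\tau^k),\qquad X(j)=(L_n(j)-j)_{1\le n\le T}.$$

The differences $L_m-L_n$, $m\ne n$, are called *gaps*. We use two standard facts.

**(R)** Row $n$ is regenerative, with aperiodic cycle lengths having exponential tails. It has a stationary version $\bar\zeta_n$, which has marginal $\eta_n$ and is exponentially mixing. The law of $(\zeta_n^{t+i})_{i\geq1}$ is within $Ce^{-ct}$ of the stationary law in total variation ([15], Chapter 15). The same holds when each tree is read backwards.

**(L)** The steps of the walk $X$ are centered and take each of the values $(0,\dots,0,-1,\dots,-1)$ with positive probability. Their characteristic function is thus bounded by $e^{-c|u|^2}$ on $[-\pi,\pi]^T$. Fourier inversion gives

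$$|\Pi(X(k)=p+y)-\Pi(X(k)=p)|\le C|y|\,k^{-(T+1)/2}.$$

Each gap satisfies the same bound with $T$ replaced by 1. Moreover, $d$ linearly independent integer linear forms in $X(k)$ take prescribed values with probability at most $Ck^{-d/2}$.

## 3. Limit theorems for the empirical measures on path space.

**3.1. Hypotheses and notations.** A function of $(x_n)_{n\in S}$ is *canonical for* $S$ if, for each $n\in S$, its integral against $\eta_n(dx_n)$ vanishes identically. Every bounded $\varphi$ has a pointwise Hoeffding decomposition [12] into canonical functions, $\varphi=\sum_{S\subset\{0,\dots,T\}}\varphi_S$.

Take the stationary rows $\bar\zeta_0,\dots,\bar\zeta_T$ to be independent. For $|S|\ge2$ and $\psi$ bounded and canonical for $S$, set

$$\sigma_S^2(\psi)=\sum_{r\in\mathbb Z}\mathbb E\,\psi(\bar\zeta^0)\psi(\bar\zeta^r).$$

This equals $\eta(\psi^2)$ if $0\in S$, since row 0 is i.i.d. Let $V_S$ be the centered Gaussian field with this variance. For $S=\{m,n\}$ put

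$$\kappa_S(\psi)=\kappa_{m,n}(\psi)=\mathbb E\,(\tau_m\otimes\tau_n)(\psi),$$

and put $\kappa_S=0$ if $|S|\ge3$.

Let $B=(B_0,\dots,B_T)$ be the Brownian bridge on $[0,1]$ with covariance $(u\wedge v-uv)\operatorname{Cov}(Z_m,Z_n)$. In particular $B_0=0$. Define

$$\ell_{m,n}=\lim_{\delta\to0}\frac1{2\delta}\int_0^1 1\{|B_m(u)-B_n(u)|\le\delta\}\,du.$$

This variable has the law of $\mathsf R/\sqrt{\operatorname{Var}(Z_m-Z_n)}$, where $\mathbb P(\mathsf R>x)=e^{-x^2/2}$ for $x\ge0$ (see [16]).

The following condition enters only in Theorem 3.3.

**(HS)** For each $n$ there is $k_n\in L^2(\eta_{n-1}\otimes\eta_n)$ such that $K_n(x,dy)=k_n(x,y)\eta_n(dy)$ for $\eta_{n-1}$-almost every $x$.

It says that the integral operator $A$ of [6] is Hilbert–Schmidt, and it follows from the hypotheses made there.

**3.2. Main results.**

**THEOREM 3.1.** *Assume* (G). *The field $W^N$, indexed by bounded measurable functions, converges in finite-dimensional distributions to*

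$$W(\varphi)=\sum_{n}U_n(\varphi_{\{n\}})+\sum_{|S|\ge2}V_S(\varphi_S)+\sum_{m<n}\kappa_{m,n}(\varphi_{\{m,n\}})\,\ell_{m,n},$$

*where $U$, the fields $V_S$ and $B$ are independent.*

If $K_n(x,\cdot)=\eta_n$ for every $n$ and almost every $x$, then the signal is an independent sequence and all particles are independent. This is the only case in which the conclusions of [6] survive.

**COROLLARY 3.2.** *Assume* (G), *and that the signal is not an independent sequence. Then $W(\varphi)$ is neither centered nor Gaussian for some bounded $\varphi$. The law of the $N$ trajectories is asymptotically singular with respect to $\eta^{\otimes N}$, and its relative entropy is at least $cN$ for some $c>0$ and all large $N$.*

**THEOREM 3.3.** *Assume* (G). *If* (HS) *holds, then $W$ extends to $L^2(\eta)$ by continuity in probability, and Theorem 3.1 holds on $L^2(\eta)$. If* (HS) *fails, there is a finite measurable $\varphi\ge0$ with $\eta(\varphi^2)<\infty$ such that $W^N(\varphi)\to+\infty$ in probability.*

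We first derive Theorem 3.1 from a lemma on the Poisson forest. Let $s=\lceil\log^2N\rceil$. For $\psi$ canonical for $S$, put

$$\underline L(j)=\min_{n\in S}L_n(j),\qquad \Sigma_S(j)=\sum_{i\le\underline L(j)}\psi(\zeta^i).$$

For $S=\{m,n\}$ let $\mathcal N_S(J)=\#\{0\le j<J:L_m(j)=L_n(j)\}$. For larger $S$ let $\mathcal N_S=0$.

**LEMMA 3.4.** *Let $|S|\ge2$ and $|\psi|\le1$. For each $N$ there is a $\Pi$-martingale $M$, started at $0$ and with increments bounded by $2s$, such that*

$$\mathbb E\max_{J\le N}|\Sigma_S(J)-M(J)-\kappa_S(\psi)\mathcal N_S(J)|\le CN^{0.48},\tag{3}$$

$$\mathbb E\max_{J\le N}|\langle M\rangle_J-J\sigma_S^2(\psi)|+\mathbb E\max_{J\le N}|\langle M,M'\rangle_J|\le CN^{0.96}.\tag{4}$$

*Here $M'$ is either such a martingale for a set $S'\ne S$, or $M'(J)=\sum_{j\le J}H(\tau^j)$ with $\mathbb EH=0$ and $\mathbb EH^2\le1$. The constant does not depend on the functions.*

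We shall often use the following inequality. If $(\rho_j)_{0\le j<N}$ is bounded and adapted, and $|\mathbb E_j\sum_{k\ge j}\rho_k|\le b$ for all $j$, then

$$\mathbb E\max_{J\le N}\Big(\sum_{j<J}\rho_j\Big)^2\le C\Big(b^2+b\sum_j\mathbb E|\rho_j|\Big).\tag{5}$$

Indeed, with $R_j=\sum_{k\ge j}\rho_k$ we have $R_0^2\le2\sum_j\rho_jR_j$, so $\mathbb ER_0^2\le2b\sum_j\mathbb E|\rho_j|$. The partial sum equals $\mathbb E_JR_0-\mathbb E_JR_J$, and Doob's inequality gives (5).

**PROOF OF THEOREM 3.1.** By linearity it suffices to treat one function $\varphi$. We take $\psi=\varphi_S$ in $\Sigma_S$.

*The Poisson forest.* Apply (4) and the martingale invariance principle ([14], Theorem VIII.3.33). The rescaled martingales converge to $\sigma_S(\varphi_S)b_S$, where the $b_S$ are independent standard Brownian motions. They are independent of the joint limit of any finite number of walks $\sum_jH(\tau^j)$. In particular they are independent of the Brownian limit $\beta$ of $N^{-1/2}X(\lfloor N\cdot\rfloor)$. We set $\beta_0=0$.

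Let $D=L_m-L_n$ and $r=\lfloor\delta\sqrt N\rfloor$ with $\delta<1/2$, and put

$$\rho_j=1\{D(j)=0\}-(2r+1)^{-1}1\{|D(j)|\le r\}.$$

By (L), $\sum_j\mathbb E|\rho_j|\le C\sqrt N$ and $|\mathbb E_j\rho_{j+k}|\le C\min((k+1)^{-1/2},r/(k+1))$. So the left side of (5) is at most $CN\delta\log(1/\delta)$.

Let $N\to\infty$ and then $\delta\to0$. It follows that $N^{-1/2}\mathcal N_S(\lfloor Nu\rfloor)$ converges, jointly with the preceding processes, to the occupation density $\ell_S(u)$ of $\beta_m-\beta_n$ at zero up to time $u$. By (3),

$$N^{-1/2}\Sigma_S(\lfloor Nu\rfloor)\Longrightarrow\sigma_S(\varphi_S)b_S(u)+\kappa_S(\varphi_S)\ell_S(u),\tag{6}$$

jointly in $S$ and as processes in $u$.

*Change of measure.* Fix $0<t<1$. Call the first $\lfloor tN\rfloor$ trees of the sorted system the left part, and the others the right part. Let $N_n'$ be the size of the left generation $n$. Let $\Gamma_n'$ and $\Gamma_n''$ be the sums of $G_n$ over the left and right generations $n-1$.

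Under $P^N$, given the past, $N'_n$ is binomial with parameters $N$ and $\Gamma_n'/(\Gamma_n'+\Gamma_n'')$. Given $N_n'$ as well, the two parts perform their sorted selections and mutations independently.

Define $\widetilde P$ in the same way, except that $N_n'$ is Poisson$(\Gamma_n')$ and the right part has size $\max(1,N-N_n')$. Under $\widetilde P$ the left part is a Poisson forest. On the event that $0<N_n'<N$ for all $n$,

$$\frac{dP^N}{d\widetilde P}=\prod_{n=1}^T\frac{\operatorname{Bin}\big(N,\Gamma_n'/(\Gamma_n'+\Gamma_n'')\big)(N_n')}{\operatorname{Poi}(\Gamma_n')(N_n')}.\tag{7}$$

Let $Y_N$ be the vector made of the numbers $N_n'-tN$ and of the sums of $G_{n+1}-1$ and $\varphi_{\{n\}}$ over generation $n$ of each part, all divided by $\sqrt N$. By Stirling's formula, (7) equals $\Lambda(Y_N)+o(1)$ uniformly for bounded $Y_N$, where $\Lambda$ is a continuous ratio of Gaussian densities.

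Under $\widetilde P$, apply (2) conditionally on the left part. The right-hand sums then have a Gaussian limit independent of everything on the left. Thus $Y_N\Rightarrow Y$ jointly with (6) on $[0,t]$, and the $b_S$ are independent of $(Y,\beta)$.

The vector $Y_N$ is also tight under $P^N$. To see this, let $H$ be $Z_n-1$, or $\tau_n(f)$ with $f$ bounded and centered. The sum of $H$ over all trees is $O(\sqrt N)$ in probability, by (2). Given the unordered family of trees, the left sum has mean $\lfloor tN\rfloor/N$ times this total, and variance at most $\sum_jH(\tau^j)^2$. The latter has expectation $O(N)$, because $Z_n(\tau^1)$ is conditionally binomial with mean at most $\alpha^2Z_{n-1}(\tau^1)$.

We now test against bounded continuous functions with compact support in $Y_N$. This shows that the joint limit under $P^N$ exists and is the preceding limit weighted by $\Lambda(Y)$. Hence (6) holds under $P^N$ on $[0,t]$, and the $b_S$ remain independent Brownian motions, independent of $(Y,\beta)$. We also obtain, for each $\varepsilon>0$, all large $N$ and every event $\mathcal A$ of the left part,

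$$P^N(\mathcal A)\le\varepsilon+C_\varepsilon\Pi(\mathcal A).\tag{8}$$

*The bridge.* Under $P^N$ the $N$ vectors $(Z_n(\tau^j)-1)_n$ have sum zero. In probability, their maximum is $o(\sqrt N)$ and their empirical covariance tends to $\operatorname{Cov}(Z_m,Z_n)$. This follows from (8) for the first half of the trees, and from exchangeability for the second half.

Given the unordered family of trees, their order is uniform. The invariance principle for sampling without replacement then shows that $N^{-1/2}X(\lfloor N\cdot\rfloor)$ converges conditionally to $B$. (See [1], Theorem 24.1; in the vector case the finite-dimensional limits are given by [13].) The variables $W^N(\varphi_{\{n\}})$ are functions of the unordered family. So under $P^N$ the limit $\beta$ is the bridge $B$, and it is independent of their limit $U$.

*The last columns.* With probability tending to one, $\Sigma_S(\lfloor tN\rfloor)$ omits at most $2(1-t)N$ columns. By reflection, their contribution to $W^N(\varphi_S)$ is bounded by a variable distributed as

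$$N^{-1/2}\max_{I\le2(1-t)N}\Big|\sum_{i\le I}\varphi_S(\xi^i)\Big|.$$

This tends to zero in probability as $N\to\infty$ and then $t\to1$. Indeed, the limit in (6) on $[0,1/2]$ is continuous and starts at zero, $\underline L(\lfloor Nu\rfloor)/N\to u$, and all trees have size $o(\sqrt N)$. Letting $t\to1$ in (6) completes the proof. □

**PROOF OF COROLLARY 3.2.** There are $n$ and a bounded $h$ with $\eta_n(h)=0$ such that $f=Q_nh$ is not $\eta_{n-1}$-null. The function $\varphi=f(x_{n-1})h(x_n)$ is canonical, and

$$\kappa_{n-1,n}(\varphi)=\mathbb E\,\tau_{n-1}(f)^2\ge\eta_{n-1}(f^2)>0.$$

So $W(\varphi)$ is a centered Gaussian variable plus an independent positive multiple of $\mathsf R$. Its mean and its third cumulant are nonzero.

The asymptotic variance of the regenerative sequence $h(\zeta_n^i)$ is $\mathbb E\tau_n(h)^2$, which exceeds $\eta_n(h^2)$ by (1). Hence $\gamma=\mathbb E\,h(\bar\zeta_n^0)h(\bar\zeta_n^r)\neq0$ for some $r\ge1$.

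Consider the event that the average of $h(\xi_n^i)h(\xi_n^{i+r})$ over $i\le N/2$ is within $|\gamma|/2$ of $\gamma$. Its $P^N$-probability tends to one, by (R) and (8). Its $\eta^{\otimes N}$-probability is at most $Ce^{-cN}$, by Azuma's inequality. Both remaining assertions follow. □

**3.3. Proof of Lemma 3.4.** We use a martingale approximation in the manner of Gordin [11]. Here it leaves a drift whenever two rows have nearly the same length, and this drift produces the local time.

A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. The symbol $\lesssim$ denotes an inequality up to a constant times a power of $\log N$. The events $|\tau|>s/2$ and $|X(k)|>s\sqrt k$ have negligible probability.

For an ordered pair of rows $(l,n)$, the *window* at time $j$ is

$$\big(\zeta_l^{L_n(j)+t}\big)_{1\le t\le2s}.$$

Let $p\in\mathbb Z^T$ and $p_0=0$. We say that $p$ *separates* a set $\mathcal I$ of ordered pairs if $|p|\le N^{0.6}$ and the numbers $p_l-p_n$, $(l,n)\in\mathcal I$, exceed $N^{0.4}$ and differ from one another by more than $N^{0.4}$. By *free windows* we mean independent strings, one for each $(l,n)\in\mathcal I$, distributed as $2s$ consecutive letters of $\bar\zeta_l$.

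**LEMMA 3.5.** *Let $p$ separate $\mathcal I$. Let $F$ be a function of the corresponding windows, with $|F|\le1$ and with mean zero for free windows. For $N^{0.9}\le k\le N$,*

$$\big|\mathbb E_j\big[1\{X(j+k)=p\}\,F(\text{windows at time }j+k)\big]\big|\le CN^{1/3}k^{-(T+1)/2}.$$

**PROOF.** Read the forest backwards from tree $j+k$. On $\{X(j+k)=p\}$, the window $(l,n)$ occupies the deterministic backward positions $p_l-p_n-t+1$ of row $l$.

Let $h=\lfloor N^{2/3}\rfloor$. Let $F^*$ be $F$ evaluated at these positions if they all lie in the last $h$ trees, and 0 otherwise. The second case has negligible probability.

We claim that $\mathbb EF^*$ is negligible. List the numbers $p_l-p_n$ as $d_1<d_2<\cdots$, and put $d_0=0$. Condition on the first $\lfloor(d_a+d_{a+1})/2\rfloor$ backward trees. The row lengths fluctuate by $\lesssim N^{0.3}$. Hence, outside an event of negligible probability, these trees contain the first $a$ windows and stop at least $N^{0.4}/4$ letters short of the next one. By (R), the conditional law of that window is negligibly far from the stationary law. Induction on $a$ proves the claim.

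Let $Y$ be the displacement of $X$ over the last $h$ trees, and let $q$ be the mass function of $X(k-h)$. Up to a negligible error, the expectation in the lemma equals

$$\mathbb E\,[F^*q(x-Y)]=q(x)\,\mathbb EF^*+O\big(k^{-(T+1)/2}\,\mathbb E|Y|\big)$$

at $x=p-X(j)$, by (L). Finally, $\mathbb E|Y|\le CN^{1/3}$. □

*Step 1: the decomposition.* Put $\widetilde\Sigma(j)=\mathbb E_j\sum_{i\le\underline L(j)+s}\psi(\zeta^i)$, so that $|\widetilde\Sigma-\Sigma_S|\le s$. Its increment from $j$ to $j+1$ is $\Delta_{j+1}+e_{j+1}$, where

$$\Delta_{j+1}=(\mathbb E_{j+1}-\mathbb E_j)\sum_{\underline L(j)<i\le\underline L(j)+s}\psi(\zeta^i),\qquad e_{j+1}=\mathbb E_{j+1}\sum_{\underline L(j)+s<i\le\underline L(j+1)+s}\psi(\zeta^i).$$

We take $M(J)=\sum_{j\le J}\Delta_j$ and set $d_j=\mathbb E_je_{j+1}$. Since $|e_{j+1}|\le|\tau^{j+1}|$, we have $|d_j|\le C$.

Let $n$ be a shortest row of $S$ at time $j$, with ties broken by index. By (R) and canonicity:

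(∗) If $i>\underline L(j)+s$ and the letters of column $i$ in the other rows of $S$ belong to the first $j$ trees, then $\mathbb E_{j+1}\psi(\zeta^i)$ is negligible on $\{|\tau^{j+1}|\le s/2\}$.

Call $j$ *close* if a second row of $S$ has length less than $\underline L(j)+2s$. This has probability $\lesssim(j+1)^{-1/2}$. At all other times $\mathbb E_je_{j+1}^2$ is negligible, by (∗). The maximum of the martingale $\sum_j(e_{j+1}-d_j)$ therefore has mean $\lesssim N^{1/4}$. To prove (3), it remains to study $\sum_jd_j$.

*Step 2: the drift for $S=\{m,n\}$.* Let $D(j)=L_m(j)-L_n(j)$. With $Z_m,Z_n$ the generation sizes of $\tau^1$, define

$$\mathcal B=\big([1,s+Z_m]\times[1,s+Z_n]\big)\setminus[1,s]^2,\qquad v(x)=\mathbb E\sum_{(a,b)\in\mathcal B,\ b-a=x}\psi(\zeta_m^a,\zeta_n^b).$$

In $d_j$, substitute $a=i-L_m(j)$ and $b=i-L_n(j)$. The terms with $a\le0$ or $b\le0$ are negligible by (∗). The others add up to $v(D(j))$.

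We claim that

$$\sum_xv(x)=\kappa_{m,n}(\psi).\tag{9}$$

Cut the rectangle $[1,s+Z_m]\times[1,s+Z_n]$ at $(Z_m,Z_n)$, and consider the four pieces.

- The pairs with both letters in $\tau^1$ have expected sum $\kappa_{m,n}(\psi)$.
- The pairs with exactly one letter in $\tau^1$ have expected sum zero. The other letter is independent of $\tau^1$, the mean measures of $\tau^1$ are $\eta_m$ and $\eta_n$, and $\psi$ is canonical.
- The remaining pairs form the square $[1,s]^2$ of the shifted forest. Their expected sum cancels that of the square we removed.

This proves (9). Consequently

$$\rho_j:=v(D(j))-\kappa_{m,n}(\psi)1\{D(j)=0\}=\sum_xv(x)\big(1\{D(j)=x\}-1\{D(j)=0\}\big).$$

We have $\sum_x(1+|x|)|v(x)|\le Cs^2$. So (L) gives $|\mathbb E_j\rho_{j+k}|\lesssim(k+1)^{-1}$ and $\sum_j\mathbb E|\rho_j|\lesssim\sqrt N$. By (5), the largest partial sum of the $\rho_j$ in absolute value has mean $\lesssim N^{1/4}$. This proves (3) for $|S|=2$.

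*Step 3: the drift for $|S|\ge3$.* At a close time, let $n$ and $m$ be the shortest and second shortest rows of $S$. Call the time *regular* if $X(j)$ separates $\{(l,n):l\in S\setminus\{m,n\}\}$.

At a close time that is not regular, either $|X(j)|>N^{0.6}$ or a second gap is at most $N^{0.4}$ in absolute value. Gaps of distinct pairs are linearly independent. By (L), such a time has probability $\lesssim N^{0.4}/(j+1)$, so these times contribute $\lesssim N^{0.4}$ in all.

Let $\rho_j=d_j$ at regular close times and $\rho_j=0$ otherwise. Suppose $j$ is such a time, with $X(j)=p$ and $x=p_m-p_n$. By (∗), $d_j$ is negligibly far from

$$F_p(w)=\mathbb E\sum_t\psi(\zeta_n^t,\zeta_m^{t-x},w^t).$$

Here $w^t$ collects the $t$th letters of the windows $(l,n)$, the expectation is over a fresh forest, and the sum runs over

$$\max(s,x)<t\le s+\min(s,Z_n,x+Z_m).$$

We have $|F_p|\le\mathbb EZ_n=1$. By canonicity, $F_p$ has mean zero for free windows.

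The number of close values $p$ within $s\sqrt k$ of $X(j)$ is $\lesssim k^{(T-1)/2}$. Lemma 3.5 therefore gives $|\mathbb E_j\rho_{j+k}|\lesssim N^{1/3}/k$ for $k\ge N^{0.9}$. For smaller $k$ we use $\mathbb E_j|\rho_{j+k}|\lesssim(k+1)^{-1/2}$.

Thus (5) applies with $b\lesssim N^{0.45}$ and $\sum_j\mathbb E|\rho_j|\lesssim N^{1/2}$. The resulting error is $\lesssim N^{0.475}$, which completes the proof of (3).

*Step 4: the brackets.* Call $j$ *generic* if no gap vanishes and $X(j)$ separates all pairs $(l,n)$ with $L_l(j)>L_n(j)$. Otherwise either $|X(j)|>N^{0.6}$, or one of finitely many nonzero integer forms in $X(j)$ is at most $N^{0.4}$ in absolute value. By (L), the nongeneric times contribute $\lesssim N^{0.9}$ to (4).

At a generic time, $\Delta_{j+1}=\delta(w,\tau^{j+1})$, where $w$ consists of the windows $(l,n)$ with $l\in S\setminus\{n\}$, and

$$\delta(w,\tau^1)=(\mathbb E_1-\mathbb E_0)\sum_{t\le s}\psi(\zeta_n^t,w^t).$$

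So, given $X(j)$, each bracket increment is a function of the windows, bounded by $4s^2$. We compute its mean for free windows.

Integrating $\delta$ over any one of its windows gives zero. If $S'\ne S$, the two martingales use different sets of windows. If $M'$ is built from $H$, it uses none. In both cases the mean of the cross bracket is zero.

For $\langle M\rangle$, the mean is $\bar\sigma^2=\mathbb E\,\delta(\bar w,\tau^1)^2$. Here $\bar w$ consists of stationary rows indexed by $S\setminus\{n\}$, independent of one another and of the forest. To evaluate it, consider $\Theta=\sum_{i\le N}\psi(\zeta_n^i,\bar w^i)$. By (R),

$$\mathbb E\Theta^2=N\sigma_S^2(\psi)+O(s\sqrt N),\qquad \mathbb E(\Theta\mid\bar w)=O(1).$$

Decompose $\Theta$ into martingale increments by revealing first $\bar w$ and then the trees.

- While $L_n(j)\le N-s$, the increment is $\delta(\bar w^{L_n(j)+\cdot},\tau^{j+1})$, up to an error negligible in conditional mean square. By stationarity this has second moment $\bar\sigma^2$ given the first $j$ trees. By Wald's identity there are $N+O(s)$ such times on average.
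- While $N-s<L_n(j)<N$, the increments are bounded by $2s$. There are $O(s)$ such times on average.
- All later increments vanish.

Comparing the two expressions for $\mathbb E\Theta^2$ gives $|\bar\sigma^2-\sigma_S^2(\psi)|\lesssim N^{-1/2}$.

Now let $\rho_j$ be a bracket increment minus its claimed value, $\sigma_S^2(\psi)$ or $0$, restricted to generic times. Summing Lemma 3.5 over $\lesssim k^{T/2}$ values of $p$ gives $|\mathbb E_j\rho_{j+k}|\lesssim N^{1/3}k^{-1/2}$ for $k\ge N^{0.9}$. Since $|\rho_j|\lesssim1$, (5) applies with $b\lesssim N^{0.9}$. The error is $\lesssim N^{0.95}$, which proves (4). □

**3.4. Proof of Theorem 3.3.** Give each Poisson tree an independent uniform tag. The *label* $z$ of a vertex consists of the unmarked shape of its tree, its place in that shape, and the tag. Let $|z|$ be the size of the shape. Let $\nu_n$ be the mean measure of the labels in generation $n$, and let $\nu=\bigotimes_n\nu_n$. Write $z^i$ for the labels of column $i$. For $\theta>1$ put

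$$\omega(z)=\prod_{n=0}^T\theta^{|z_n|}.$$

Until further notice, sums run over $i\le I$, with $I\le2N/3$. The notation $O_P$ is uniform over the test functions considered, as $N\to\infty$.

**LEMMA 3.6.** *If $|\psi|\le\omega$ and $\nu(\psi)=0$, then $\sum_i\psi(z^i)=O_P(\sqrt N)$ under $\Pi$.*

**PROOF.** The proof of Lemma 3.4 uses the marks only through the facts that the marked trees are i.i.d. and that $\eta_n$ is their mean measure. It therefore applies to labels, with $\nu_n$ in place of $\eta_n$.

Since $|\tau|$ has all exponential moments, we may replace $\psi$ by $\psi1\{\omega\le N^{0.01}\}$. This changes the mean negligibly, and changes the sum with negligible probability.

The Hoeffding components $\psi_S$ of the new function are bounded both by $CN^{0.01}$ and by $C\prod_{n\in S}\theta^{|z_n|}$. The second bound gives $|\kappa_S(\psi_S)|\le C$. It also gives bounded fourth moments, so $\sigma_S(\psi_S)\le C$ by exponential mixing.

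For $|S|\ge2$, (3) and (4) now yield $\mathbb E\max_{J\le N}|\Sigma_S(J)|\le C\sqrt N$. For $|S|=1$ the same holds because $\Sigma_S$ is a centered random walk. Outside an event of negligible probability, the sum over $i\le I$ is within $CsN^{0.01}$ of some $\Sigma_S(J)$ with $J\le N$. □

*Conditioning on the labels.* Call *neutral* the law on a given shape in which the root has law $\eta_0$ and positions pass along the edges by the kernels $K_n$. Given its shape, the positions in a Poisson tree have density at most $C^{|\tau|}$ with respect to the neutral law, by (G). Under the neutral law, a vertex of generation $n$ has law at most $C\eta_n$. So for large $\theta$, the conditional law $\mu_z$ of a vertex with label $z$ satisfies

$$\mu_z\le\theta^{|z|}\eta_n,\qquad\int\mu_z\,\nu_n(dz)=\eta_n.$$

Let $\eta(\varphi^2)\le1$, and put $\phi=\varphi-\eta(\varphi)$ and $\bar\phi(z)=\int\phi\,d\bigotimes_n\mu_{z_n}$. Let $\chi(z)$ be the indicator that two of the tags in $z$ agree, so that $\chi=0$ $\nu$-almost everywhere. Lemma 3.6 applies to both $\bar\phi$ and $\chi\omega$:

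$$\sum_i\bar\phi(z^i)=O_P(\sqrt N),\qquad\sum_i\chi(z^i)\omega(z^i)=O_P(\sqrt N).\tag{10}$$

Condition on all labels. If $\chi(z^i)=0$, then $\phi(\zeta^i)$ has mean $\bar\phi(z^i)$ and second moment at most $\omega(z^i)$. It is independent of the columns with which it shares no tree, and it shares a tree with at most $\sum_n|z_n^i|$ columns.

The sum over these columns thus has conditional variance at most $\sum_i\omega(z^i)\sum_n|z_n^i|$. This is bounded by $\sum_n\sum_iC^{|z_n^i|}$, whose mean is $O(N)$ by Wald's identity. Together with (10), and without using (HS), we get

$$\sum_i(1-\chi(z^i))\,\phi(\zeta^i)=O_P(\sqrt N).\tag{11}$$

*Sufficiency.* Assume (HS). Let $u,v$ be vertices of one tree in generations $m<n$, and let $v^-$ be the parent of $v$. Under the neutral law, the Cauchy–Schwarz inequality gives

$$\mathbb E|f(x_u,x_v)|=\mathbb E\int|f(x_u,y)|\,k_n(x_{v^-},y)\,\eta_n(dy)\le C\|f\|_{L^2(\eta_m\otimes\eta_n)}.$$

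Suppose no tree holds three letters of column $i$. After enlarging $\theta$, the conditional law of that column then has a density of $L^2(\eta)$ norm at most $\omega(z^i)$. By (10), the columns of this kind with $\chi=1$ contribute $O_P(\sqrt N)$.

If $\tau^{j+1}$ holds three letters of a column, then two gaps at time $j$ are at most $|\tau^{j+1}|$ in absolute value. By (L), the first $N$ trees produce $O(\log N)$ such columns on average.

To bound $\phi$ on them, reveal the generations in order under the neutral law. The density $k_n$ on a given edge exceeds $\lambda$ with probability at most $C/\lambda$. Hence any column falls in a set $\mathcal A$ with neutral probability at most $\lambda^T\eta(\mathcal A)+C/\lambda$. Taking $\lambda=N^{1/(2T+2)}$, we obtain

$$\Pi\big(|\phi(\zeta^i)|>N^{1/4}\mid\text{labels}\big)\le C\omega(z^i)N^{-1/(2T+2)}.$$

With probability tending to one, $\max_i\omega(z^i)\le N^{1/(4T+4)}$. So these columns contribute $O_P(N^{1/4}\log N)$.

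We have shown that $\sum_i\phi(\zeta^i)=O_P(\sqrt N)$. By (8) with $t=3/4$, the same holds for the first half of the columns of the sorted system. By reflection it holds for the second half. Thus

$$\lim_{\lambda\to\infty}\ \sup_{\eta(\varphi^2)\le1}\ \limsup_{N\to\infty}P^N(|W^N(\varphi)|>\lambda)=0.$$

It follows that $W$ is continuous in probability for the $L^2$ norm. Approximation by bounded functions proves the first assertion.

*Necessity.* Suppose (HS) fails at step $n$, and let $\mu(dx,dy)=\eta_{n-1}(dx)Q_n(x,dy)$. There is a finite $\varphi(x_{n-1},x_n)\ge0$ with $\eta(\varphi^2)\le1$ and $\mu(\varphi)=\infty$.

Indeed, if $\mu$ has a density with respect to $\eta_{n-1}\otimes\eta_n$, that density is not in $L^2$, and we use the converse of the Cauchy–Schwarz inequality. Otherwise $\mu$ has a singular part. This part has no atoms, since an atom of $\mu$ is an atom of the product measure. We can then take $\varphi$ to vanish $\eta$-almost everywhere.

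Transfer (10) and (11) to the sorted system as above. Since $\varphi\ge0$, for every $\lambda$ we have

$$W^N(\varphi)\ge O_P(1)+N^{-1/2}\sum_{i=1}^N(\varphi\wedge\lambda)(\xi^i)\,1\{\xi_{n-1}^i\text{ and }\xi_n^i\text{ lie in the same tree}\},$$

where the first term does not depend on $\lambda$.

Add the tag to the state, and let it be inherited unchanged. In this enlarged model the summand is bounded and canonical, and it vanishes almost everywhere for the product measure. By Theorem 3.1 the last term converges in law to

$$\ell_{n-1,n}\,\mathbb E(\tau_{n-1}\otimes\tau_n)(\varphi\wedge\lambda)\ \ge\ \ell_{n-1,n}\,\mu(\varphi\wedge\lambda).$$

Since $\ell_{n-1,n}>0$ almost surely, letting $\lambda\to\infty$ completes the proof. □

## 4. Applications.

**EXAMPLE 1.** Take the binary genetic algorithm on $\{-1,1\}$, with uniform $\eta_0$, constant fitness and flip probability $(1-\varrho)/2$, where $0<\varrho<1$. It satisfies the hypotheses of [6], so the unsorted system gives a standard normal limit $\mathsf N$ for $\varphi=x_0x_1$. The sorted system gives

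$$W^N(x_0x_1)\Longrightarrow\mathsf N+\varrho\,\mathsf R,$$

with $\mathsf N$ and $\mathsf R$ independent.

For $\varphi=\sum_{n=1}^Tx_{n-1}x_n$, the unsorted limit is centered with variance $T$. Here $\operatorname{Var}(Z_n-Z_{n-1})=1$, so by (1) the sorted limit has mean

$$\sqrt{\frac\pi2}\ \sum_{n=1}^T\frac{\varrho(1-\varrho^{2n})}{1-\varrho^2}.$$

This is a shift of order $\sqrt T$ unsorted standard deviations.

**EXAMPLE 2.** Let $T=1$ and assume (HS). Put $a(x_0,x_1)=G_1(x_0)(k_1(x_0,x_1)-1)$, which is the kernel of the operator $A$ of [6]. The Gaussian part of $W$ is the field $W_{\mathrm{DG}}$ of that paper, and $\operatorname{Var}Z_1=\eta_0(G_1^2)$. Hence

$$W(\varphi)=W_{\mathrm{DG}}(\varphi)+\frac{\eta(a\varphi)}{\sqrt{\eta_0(G_1^2)}}\,\mathsf R.$$

For $\varphi=a\neq0$, the mean is $\|A\|_{\mathrm{HS}}\sqrt{\pi/(2\eta_0(G_1^2))}$ times the standard deviation of the Gaussian part. Take constant fitness and a stationary Gaussian autoregression in $\mathbb R^d$ with coefficient $\varrho$. Then $\|A\|_{\mathrm{HS}}^2=(1-\varrho^2)^{-d}-1$, and the ratio grows exponentially with the dimension.

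**EXAMPLE 3.** Theorem 3.1 allows singular kernels. We may therefore take $(\widehat\xi_{n-1},\xi_n)$ as the state at time $n$ and add a last step without mutation. This gives the fluctuations of

$$\frac1N\sum_{i=1}^N\delta_{(\xi_0^i,\widehat\xi_0^i,\dots,\xi_T^i,\widehat\xi_T^i)},$$

the measure in the closing question of [6], for sorted selection. By Corollary 3.2 they are non-Gaussian whenever $\eta_0$ is not a point mass.

If $\eta_0$ has no atoms, the indicator of the diagonal gives

$$N^{-1/2}\#\{i:\pi_1(i)=i\}\Longrightarrow\mathsf R/\sqrt{\eta_0(G_1^2)}.$$

This is a weighted counterpart of Dwass's theorem.

**EXAMPLE 4.** Let $\eta_0$ be the Cauchy law and $K_1(x,dy)=\gamma(y-x)\,dy$, where $\gamma$ is the standard normal density. Let $g_1$ satisfy (G). Both $\int\gamma(y-x)^2\eta_0(dx)$ and the density of $\eta_1$ are comparable to $(1+y^2)^{-1}$. The integral of their ratio is $\|k_1\|_2^2$, which is therefore infinite. Although the mutation density is smooth, bounded and positive, $W^N(\varphi)\to+\infty$ in probability for some $\varphi\in L^2(\eta)$.

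**CONCLUDING REMARKS.** The sorted and unsorted systems have the same unlabelled populations in law. The path space theorem of [6] therefore cannot be extended under any hypothesis that concerns only the offspring numbers and covers the multinomial case. A uniform shuffle after each selection restores it.

We have kept the horizon fixed. We have also not treated stratified, systematic or minimal variance branching selection. These schemes preserve the order of the parents too, but the change of measure (7) uses the relation between multinomial and Poisson laws and would have to be replaced.
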